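# Dynamic Regression Discontinuity: Identification from Pre-Announcement Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic regression discontinuity design, selection into later approvals confounds the long-run direct effect of a first vote. I show that the path of an asset price ahead of each later result can remove this selection. Besides continuity at the first cutoff and bounded outcomes, I assume that the price is a bounded martingale closing at one of two values known to investors, and that news about the vote is unrelated to potential outcomes given what investors already know. Their information, their approval probabilities, and the stakes are unobserved and vary freely across units. If the price is continuous and not constant before each result, the average direct effect at the cutoff is point identified at every horizon. Common trends, homogeneous effects, and selection on observables are not needed. With finitely many prices and one later vote, I derive the exact worst-case width of the identified set for every bounded martingale law of price moves. For independent and identically distributed nondegenerate moves, it falls geometrically in their number. Bounds remain available under background news of unknown distribution, if that news has finite moments and is exchangeable across the vote window and enough placebo windows.

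## 1. Introduction

Many threshold rules are applied to the same units again and again. A school district whose bond narrowly fails can return to the ballot, and a defeated shareholder proposal can be filed anew. Since Cellini, Ferreira, and Rothstein (2010), the goal in such dynamic regression discontinuity designs (RDDs) has been the Average Direct Treatment Effect (ADTE). This is the effect of a first approval, at the cutoff, when all later approvals are withheld. The first cutoff does not deliver it, because later votes need not be close and the units that pass them select themselves.

Existing solutions rule out the troublesome part of this selection. Cellini, Ferreira, and Rothstein (2010) assume homogeneous effects. Hsu and Shen (2024) assume selection on observed covariates. Ruggieri (2023) assumes common trends across later treatment paths. Yet leading outcomes in this literature are house prices and stock prices, which anticipate later votes, and rational anticipation alone can break common trends (Proposition 1).

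I show that the same anticipation can identify the ADTE. I make two assumptions about a window of trading that ends with the announcement of each later result. First, the price of some asset is a bounded martingale that closes at one of two values, one for each result. Investors know both values when the window opens. Second, given what investors know at the opening, the potential outcome is mean independent of the price path and the result.

The researcher sees the price. She does not see the investors' information, their probability of approval, or the closing value that was not realized. These may differ across units and may be related to potential outcomes in any way. The outcome can be any bounded variable.

The argument rests on one identity. Suppose that the price moves up or down by $\varepsilon$ before the announcement. Call this move $\xi$, let $X$ be the price change over the whole window, and let $D$ indicate approval. Then

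$$W=(1-D)\left(1+\frac{X\xi}{\varepsilon^2}\right)$$

has mean one conditional on everything investors know at the opening. It therefore does the work of an inverse propensity weight, although the propensity score and its arguments are unobserved.

Under these assumptions and continuity at the first cutoff, I obtain three main results.

1. **Point identification.** If the price is continuous and not constant before each later announcement, the ADTE is point identified at every horizon (Theorem 2). The movement may be arbitrarily small, and the announcement itself may be a jump.

2. **The exact identifying power of prices.** Consider one later vote, $m$ recorded price moves with law $F$, and an outcome in $[0,1]$. Each side of the cutoff contributes exactly $q\,\beta(F)$ to the worst-case width of the identified set (Theorem 1). Here $q$ is the probability of a later vote, and $\beta(F)$ is the smallest mean absolute error with which a constant can be replicated from the moves and their squares. Without moves, $\beta=1$, as in Manski (1990). With independent and identically distributed nondegenerate moves, $\beta=\rho^m$ for an explicit $\rho<1$.

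3. **Background news.** Suppose that other news also moves the price, has finite moments, and is exchangeable across the vote window and at least $4m$ placebo windows. The weighted outcome means and bounds on their errors are then still identified, without knowledge of the distribution of that news (Proposition 6).

These assumptions do not nest common trends, and they call for more data. The natural applications are votes tied to traded securities, such as the shareholder proposals studied by Cuñat, Giné, and Guadalupe (2012). Annual house price indices are too coarse to supply the windows. The paper is theoretical and contains no empirical application.

The paper relates to three literatures. The first is on dynamic RDDs. Besides the papers above, Ghosh and Wager (2025) identify the discounted effect of a marginal change in the threshold under very weak conditions. Their parameter lets later treatments respond, whereas the ADTE holds them fixed. To my knowledge, earlier identification results for the ADTE do not allow later approvals to select on unobserved levels, trends, and gains at the same time.

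The second is on anticipated events. Malatesta and Thompson (1985) model partial anticipation parametrically. Snowberg, Wolfers, and Zitzewitz (2007) use swings in election odds as exogenous variation, which is the earlier idea closest to mine. They measure those odds with a prediction market. Langer and Lemoine (2020) and Borochin et al. (2022) recover event probabilities from options, and Hendren (2017) uses elicited beliefs. I use only the price of the affected asset. Recent causal analyses of event studies either limit anticipation (Goldsmith-Pinkham and Lyu 2025) or treat it as a threat (Casini and McCloskey 2024).

The third supplies tools. Products of period-specific weights come from Robins, Hernán, and Brumback (2000). Linear extrapolation from a binary instrument appears in Brinch, Mogstad, and Wiswall (2017), where linearity is an assumption. Here it follows from efficient pricing. Augenblick and Rabin (2021) exploit martingale identities for squared belief movements, and Bick (1995) studies strategies that exhaust a variance budget. The duality behind Theorem 1 is in the spirit of model-free hedging (Beiglböck, Henry-Labordère, and Penkner 2013).

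Section 2 reviews the identification problem. Section 3 treats two periods, and Section 4 treats any horizon. Section 5 adds background news, Section 6 discusses estimation, and Section 7 concludes. Proofs follow the conclusion.

## 2. Background

Consider units whose first vote is almost tied. Winners and losers are comparable, but they then follow different treatment paths, because losers often try again and succeed. A later comparison of all winners with all losers mixes the effect of the first approval with the effects of these retries. Dropping the units that are treated later destroys comparability.

If the probability of each later approval were known, given all confounders, one could keep the untreated units and weight them by their inverse probability of staying untreated. The weights must restore the *whole* population on each side of the first cutoff. Weights that merely balance later winners against later losers are not enough, since the population they represent can itself depend on the first result.

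The confounders are usually unobserved. Investors, however, have reason to learn about them, and they price the coming vote accordingly. A single price reaction does not reveal what they know, because a small reaction can mean either a small stake or a small surprise. The next section shows how earlier price moves resolve this difficulty.

## 3. A Two-Period Design with a Priced Second Vote

### 3.1 Model Setup

The first running variable $R_1$ has a positive density near the cutoff $c$, and $D_1=\mathbb I[R_1\ge c]$. Let $Q$ indicate that a second vote is held. If $Q=1$, then $D_2=\mathbb I[R_2\ge c]$. Otherwise $D_2=0$.

Second-period potential outcomes $Y_2(d_1,d_2)$ are bounded and rescaled to lie in $[0,1]$, and $Y_2=Y_2(D_1,D_2)$. As in Hsu and Shen (2024), outcomes are indexed by current and past treatments only. Anticipation operates through beliefs.

When $Q=1$, the researcher records prices $P_0,\dots,P_m$ before the second result is announced and a closing price $P_{m+1}$ after it. The recording dates may be random. Write

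$$\xi_k=P_k-P_{k-1},\qquad X=P_{m+1}-P_0.$$

The $\sigma$-field $\mathcal I$ is the investors' information when the window opens. It includes $R_1$, the first-period outcome $Y_1$, $Q$, and $P_0$, and is otherwise unrestricted. Let $p=\mathbb P(D_2=1\mid\mathcal I)$.

### 3.2 Target Parameter and Assumptions

Let $g_d(r)=\mathbb E[Y_2(d,0)\mid R_1=r]$. The target is the cumulative effect of Ruggieri (2023),

$$\mathrm{ADTE}_{1,1}=g_1(c)-g_0(c).$$

**Assumption 1 (Continuity).** *The functions $g_0$ and $g_1$ are continuous at $c$.*

**Assumption 2 (Efficient Pricing).** *There are bounded $\mathcal I$-measurable variables $V(0)$ and $V(1)$ such that, on $\{Q=1\}$, $P_{m+1}=V(D_2)$ and*

$$P_k=\mathbb E[P_{m+1}\mid\mathcal I,P_1,\dots,P_k],\qquad k=0,\dots,m.$$

**Assumption 3 (Selection on Market Information).** *On $\{Q=1\}$,*

$$\mathbb E[Y_2(D_1,0)\mid\mathcal I,P_1,\dots,P_m,D_2]=\mathbb E[Y_2(D_1,0)\mid\mathcal I].$$

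I call $\Delta=V(1)-V(0)$ the stake. Its size and sign are unknown and may vary across units.

Given a law of the observed variables, the *identified set* collects the values of the ADTE over all models that satisfy the assumptions and generate that law. Its *width* is its supremum minus its infimum. For any variable $A$, write

$$\mathrm{RD}[A]=\lim_{r\downarrow c}\mathbb E[A\mid R_1=r]-\lim_{r\uparrow c}\mathbb E[A\mid R_1=r].$$

### 3.3 What Does the Event-Study Estimand Identify?

Under common trends, Ruggieri (2023) recovers $g_d(c)$ by adding the outcome growth of units with $D_2=0$ to the mean of $Y_1$. The next result gives the error of this formula when the outcome is itself a rational price.

**Proposition 1 (Anticipation Bias).** *Suppose that $Y_2(D_1,d)=V(d)$ is $\mathcal I$-measurable for $d\in\{0,1\}$, that $Y_1=\mathbb E[Y_2\mid\mathcal I]$, and that $\mathbb P(D_2=0\mid R_1)>0$. Then*

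$$\mathbb E[Y_1\mid R_1]+\mathbb E[Y_2-Y_1\mid R_1,D_2=0]-g_{D_1}(R_1)=\frac{\mathrm{Cov}(p,\,p\Delta\mid R_1)}{\mathbb E[1-p\mid R_1]}.$$

With a constant nonzero stake, the error vanishes only if $p$ is constant given $R_1$. For example, let every approval be worth $\Delta$. Suppose that winners never vote again, while losers have $p=0.1$ or $p=0.9$ with equal probability. The ADTE is $\Delta$, and the event-study estimand is $0.68\Delta$. Effects are homogeneous in this example, and there are no differential trends in fundamentals.

### 3.4 Recovering the Cumulative ADTE

A *strategy* is a list of bounded variables $(\phi_k,\psi_k)_{k=1}^m$, where $\phi_k$ and $\psi_k$ are known functions of the data recorded before move $k$. On $\{Q=1\}$, define

$$Z=\sum_{k=1}^m\phi_k\xi_k,\qquad B=1-\sum_{k=1}^m\left(\phi_k\xi_k^2+\psi_k\xi_k\right),\qquad W=(1-D_2)(1+XZ).\tag{1}$$

On $\{Q=0\}$, set $W=1$ and $B=0$. All of these variables are observed. The *residual* $B$ measures how far the strategy falls short of replicating the constant one.

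**Lemma 1 (Price Weights).** *Under Assumption 2, every strategy satisfies*

$$\mathbb E[W\mid\mathcal I]=1-p\,\mathbb E[B\mid\mathcal I].$$

To see why, take $\Delta\neq0$. When the price is $P$, the probability of rejection is $(V(1)-P)/\Delta$. This is linear in $P$ and equals one at $P=V(0)$. The covariance between rejection and the early price moves supplies the slope of the line. The distance to be extrapolated is $V(0)-P_0$, and this is observed, as $X$, for precisely the units that reject.

As an example, consider two kinds of units that both open at 8 and close at 0 after a rejection. The first has $p=0.8$ and $V(1)=10$. The second has $p=0.2$ and $V(1)=40$. The price moves by $\pm1$ before the announcement, and $\phi_1=1$. A rejecting unit receives weight $-7$ after a rise and $9$ after a fall. The mean weights of the two kinds are

$$\tfrac12(0.1)(-7)+\tfrac12(0.3)(9)=1,\qquad \tfrac12(0.775)(-7)+\tfrac12(0.825)(9)=1.$$

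Both kinds are restored to their population shares, although no rejecting unit can be classified.

Define the weighted outcome $\widetilde Y_2=\frac12+W\left(Y_2-\frac12\right)$.

**Proposition 2 (Bounds on the Cumulative ADTE).** *Under Assumptions 1–3, every strategy satisfies, almost surely,*

$$\left|\mathbb E[\widetilde Y_2\mid R_1]-g_{D_1}(R_1)\right|\le\tfrac12\,\mathbb E\big[|B|\;\big|\;R_1\big].$$

*In particular, if $B=0$, then $\mathrm{ADTE}_{1,1}=\mathrm{RD}[\widetilde Y_2]$.*

The residual is zero if the first move always has size $\varepsilon$ and one sets $\phi_1=\varepsilon^{-2}$, with all other coefficients zero. With a continuous price, the researcher can produce such a move by waiting for it.

**Assumption 4 (Continuous Price Discovery).** *On $\{Q=1\}$, the pre-announcement price $P(u)$ is recorded at every $u\in[0,1]$. Assumptions 2 and 3 hold with the history of this path in place of the discrete price history. The path is almost surely continuous and not constant.*

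**Proposition 3 (Point Identification).** *Under Assumptions 1 and 4, $\mathrm{ADTE}_{1,1}$ is point identified.*

The requirement that the price move plays the role of overlap, since it forces $0<p<1$ and $\Delta\ne0$. No lower bound on the movement is needed.

### 3.5 The Exact Identifying Power of Prices

With finitely many prices, the residual typically cannot be eliminated. One may ask whether a different use of the data would do better than the weights in (1). In the worst case, none does.

Call $F$ a *martingale law* if it is a distribution on $\mathbb R^m$ with bounded support under which $\xi_1,\dots,\xi_m$ are martingale differences. Assumption 2 implies that the observed moves have such a law. Define the *replication error*

$$\beta(F)=\inf_{\phi,\psi}\ \mathbb E_F\left|1-\sum_{k=1}^m\left(\phi_k\xi_k^2+\psi_k\xi_k\right)\right|,$$

where $\phi_k$ and $\psi_k$ range over bounded Borel functions of $(\xi_1,\dots,\xi_{k-1})$.

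Fix $q_0,q_1\in[0,1]$ and martingale laws $F_0,F_1$. Let $\Pi_d$ be the law under which a second vote is held with probability $q_d$ and, if it is held, the moves have law $F_d$. Let $\mathcal P$ contain every law of the observed variables with two properties:

- It is generated by a model satisfying Assumptions 1–3.
- The law of $Q$ and the moves given $R_1=r$ converges in total variation to $\Pi_1$ as $r\downarrow c$ and to $\Pi_0$ as $r\uparrow c$.

**Theorem 1 (Exact Worst-Case Width).** *The supremum over $\mathcal P$ of the width of the identified set for $\mathrm{ADTE}_{1,1}$ equals*

$$q_0\,\beta(F_0)+q_1\,\beta(F_1).$$

*Hence the ADTE is point identified throughout $\mathcal P$ if and only if $\beta(F_d)=0$ whenever $q_d>0$.*

The theorem concerns the worst case for given laws of the moves. A particular data distribution can have a narrower identified set. The lower bound is not an artifact of limited overlap: even if $p$ is known to lie in $[1/2,6/7]$ whenever a vote is held, the proof gives a width of at least $4/27$ of the displayed value.

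**Proposition 4 (Geometric Decay).** *Suppose that under $F$ the moves are independent copies of a bounded, mean-zero, nondegenerate variable $\xi$. Then*

$$\beta(F)=\rho^m,\qquad\text{where}\quad\rho=\min_{\lambda,\mu\in\mathbb R}\mathbb E\left|1-\lambda\xi^2-\mu\xi\right|<1.$$

*Moreover, $\rho=0$ if and only if $\xi$ has two support points. If $\xi$ is uniform on an interval, then $\rho=2^{2/3}-1$.*

The constant $\rho$ does not depend on the scale of the moves. Ten uniform moves reduce the worst-case width to less than half a percent of its value without prices, however small they are relative to the announcement jump. Small moves do carry a cost in variance, which I discuss in Section 6.

### 3.6 Results That Emerge Gradually

More can be learned if the announcement brings no jump, as in an idealized public count. The price path then reveals the latent uniform variable of the threshold-crossing selection model (Vytlacil 2002).

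**Proposition 5 (An Observed Lottery Number).** *Suppose that Assumption 4 holds and $P(1)=V(D_2)$. On $\{Q=1\}$, let $\Gamma=\max_uP(u)-\min_uP(u)$ and*

$$U=(1-D_2)\frac{|X|}{\Gamma}+D_2\left(1-\frac{|X|}{\Gamma}\right).$$

*Conditional on $\mathcal I$, the variable $U$ is uniform on $(0,1)$, and $D_2=\mathbb I[U<p]$ almost surely. The joint law of $(p,V(0),V(1))$ given $Q=1$ is identified.*

Thus the opening, high, low, and closing prices identify the distribution of the individual stakes. The proof uses the classical law of the maximum of a continuous martingale, which Pipping-Gamón and Wyner (2026) apply to observed win probabilities.

### 3.7 Relation to Hsu and Shen (2024) and Ruggieri (2023)

Assumption 3 resembles the conditional mean independence assumption of Hsu and Shen (2024). The difference is that their conditioning variables must be observed. Here the conditioning set may be latent and infinite dimensional, and it may even contain the potential outcomes.

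Ruggieri (2023) allows selection on unobserved levels and gains, provided that it is unrelated to outcome growth absent later treatment. Here selection may also depend on that growth, including the delayed effect of the first approval. What is required is that investors know the factors behind it.

### 3.8 The Economic Content of the Assumptions

Suppose that the second vote margin is the sum of a component that investors know and a disturbance. The known component may reflect growth prospects, expected gains, and the first result. The disturbance reflects turnout or late deciders, and polls, leaks, or partial counts reveal part of it during the window. Assumptions 2 and 3 describe the case in which the disturbance matters only through the result and its risk carries no premium. This is the view of RDDs taken by Lee (2008) and Eckles et al. (2025). Unlike in the latter paper, the law of the disturbance may be unknown and may differ across units.

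The values $V(0)$ and $V(1)$ may include the expected value of any future votes. No discount rate or model of those expectations is needed.

The assumptions can fail. Assumption 3 fails if voters act on information about outcomes that investors lack. Assumption 2 fails if the margin itself moves the closing price, for instance because a narrow defeat predicts a retry. It also fails if other news arrives during the window, a case that Section 5 addresses.

## 4. Extension to Longer Horizons

Fix a horizon $\tau\ge1$ and let $t=1+\tau$. Potential outcomes $Y_t(d_1,\dots,d_t)$ lie in $[0,1]$. Redefine $g_d(r)=\mathbb E[Y_t(d,0_\tau)\mid R_1=r]$, so that

$$\mathrm{ADTE}_{1,\tau}=g_1(c)-g_0(c).$$

Each round $s\in\{2,\dots,t\}$ has a vote indicator $Q_s$, a result $D_s$, a price window, and investor information $\mathcal I_s$. The latter includes $R_1$, $Q_s$, the opening price, and all data from earlier rounds. Let

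$$E_s=\{D_2=\dots=D_{s-1}=0,\ Q_s=1\}.$$

**Assumption 5 (Sequential Conditions).** *The functions $g_0$ and $g_1$ are continuous at $c$. In each round $s$, Assumptions 2 and 3 hold on $E_s$, with $\mathcal I_s$, $D_s$, and $Y_t(D_1,0_\tau)$ in place of $\mathcal I$, $D_2$, and $Y_2(D_1,0)$.*

On $E_s$, define $W_s$ and $B_s$ by (1). Off $E_s$, set $W_s=1$ and $B_s=0$. Let

$$M_1=1,\qquad M_s=W_2\cdots W_s,\qquad \widetilde Y_t=\tfrac12+M_t\left(Y_t-\tfrac12\right).$$

A convenient choice within a round is the *product strategy* with parameter $\lambda>0$:

$$\phi_k=\lambda b_{k-1},\qquad\psi_k=0,\qquad b_k=\prod_{l\le k}(1-\lambda\xi_l^2),\qquad b_0=1.\tag{2}$$

Its residual telescopes to $B=b_m$.

**Theorem 2 (The ADTE at Any Horizon).** *Suppose that Assumption 5 holds.*

*(a) For any strategies, almost surely,*

$$\left|\mathbb E[\widetilde Y_t\mid R_1]-g_{D_1}(R_1)\right|\le\frac12\sum_{s=2}^t\mathbb E\big[|M_{s-1}B_s|\;\big|\;R_1\big].\tag{3}$$

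*If every $B_s$ is zero, then $\mathrm{ADTE}_{1,\tau}=\mathrm{RD}[\widetilde Y_t]$.*

*(b) If Assumption 4 holds on $E_s$ in every round, with the same substitutions, then $\mathrm{ADTE}_{1,\tau}$ is point identified.*

*(c) Suppose instead that each round records $m$ moves. On $E_s$, suppose that $|\xi_{s,k}|\le\eta$ for $k\le m$, that $|X_s|\le\bar x$, and that each of the $m$ moves has second moment at least $\sigma^2>0$ given the data recorded before it. Then the identified set has width at most*

$$2\tau\left(1+\frac{\bar x}{\eta}\right)^{\tau-1}\left(1-\frac{\sigma^2}{\eta^2}\right)^m.$$

The theorem places no restriction on effect heterogeneity or on interactions between treatments. It uses no stationarity, Markov, or limited path independence condition. It also makes no assumption about prices around the first vote.

## 5. Background News

Prices respond to more than the vote. Let $\xi_s\in\mathbb R^{m+1}$ collect the $m$ moves and the announcement move of round $s$, and let Assumption 5 describe this vote-related component. Suppose that the researcher sees only $\xi_s+N_s^0$, where $N_s^0$ is background news. She also sees return vectors $N_s^1,\dots,N_s^{K-1}$ from placebo windows with no vote news, such as the days after the result. Off $E_s$, set all of these vectors to zero. Let $O=(R_1,Y_t,(Q_s,D_s)_{s=2}^t)$ denote the non-price data.

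**Assumption 6 (Exchangeable Background News).** *The vectors $N_s^l$ have finite moments of all orders. Conditional on $O$ and $(\xi_s)_{s=2}^t$, their joint law is unchanged when the $K$ windows of any one round are cyclically relabeled.*

The news may be large, non-Gaussian, and serially correlated within a window. Its drift and volatility may be specific to the unit. It may affect the outcome and later votes through its sum over the $K$ windows, as it would affect a later price. The assumption excludes any special link between the vote and the background news of its own window.

Let $\omega=e^{2\pi\mathrm i/K}$ and form the observed complex vector

$$\zeta_s=(\xi_s+N_s^0)+\sum_{l=1}^{K-1}\omega^lN_s^l.$$

This combines the complex pseudo-errors that Stefanski (1989) introduced for Gaussian measurement error with the classical device of averaging over roots of unity.

**Proposition 6 (Removing Background News).** *Suppose that Assumptions 5 and 6 hold. Let $f$ be a polynomial in $(\xi_2,\dots,\xi_t)$ of degree less than $K$ in each round's vector, with coefficients that are bounded functions of $O$. Then*

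$$\mathbb E[f(\zeta_2,\dots,\zeta_t)\mid R_1]=\mathbb E[f(\xi_2,\dots,\xi_t)\mid R_1].\tag{4}$$

*(a) If $K>4m$ and every round uses a product strategy, then $\mathbb E[\widetilde Y_t\mid R_1]$ and the radius*

$$\frac12\sum_{s=2}^t\mathbb E[M_{s-1}^2B_s^2\mid R_1]^{1/2}$$

*are identified, and $g_{D_1}(R_1)$ lies within this radius of $\mathbb E[\widetilde Y_t\mid R_1]$. If the vote-related component satisfies the conditions of Theorem 2(c) and $\lambda=\eta^{-2}$, the radius is at most $\frac\tau2(1+\bar x/\eta)^{\tau-1}(1-\sigma^2/\eta^2)^{m/2}$.*

*(b) If infinitely many placebo windows are observed and Assumption 6 holds for every $K$, then the joint law of $O$ and $(\xi_s)_{s=2}^t$ is identified. The bound (3) is then available for every strategy based on these variables.*

### 5.1 Checking the Pricing Assumption

The weights have testable implications. Let $A$ be any bounded variable observed before the second window opens. If the residuals are zero, repeated use of Lemma 1 gives

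$$\mathbb E[M_tA\mid R_1]=\mathbb E[A\mid R_1].$$

The weighted untreated units must therefore reproduce the entire distribution of earlier outcomes and covariates. If the strategies use prices alone, nothing in their construction forces this balance. The check bears on Assumption 2. It does not test Assumption 3.

## 6. Estimation and Inference

Suppose that the vote-related prices are observed and the residuals are zero. Then $\widetilde Y_t$ is a bounded observed variable whose regression on $R_1$ is $g_1$ above the cutoff and $g_0$ below it. Estimation is a single sharp RDD with outcome $\widetilde Y_t$, and no propensity score is estimated.

Theorem 1 of Calonico, Cattaneo, and Titiunik (2014) applies under the following conditions:

- The $n$ units are independent and identically distributed, and the density of $R_1$ is continuous and bounded away from zero near $c$.
- The functions $g_0$ and $g_1$ are three times continuously differentiable near $c$.
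- On each side, the conditional variance of $\widetilde Y_t$ is continuous up to $c$ and bounded away from zero.
- The kernel is triangular, and the main and pilot bandwidths $h_n,h_n'\to0$ satisfy $n\min\{h_n,h_n'\}\to\infty$ and $n\min\{h_n,h_n'\}^5\max\{h_n,h_n'\}^2\to0$.

The bias-corrected local linear estimator, centered at $\mathrm{ADTE}_{1,\tau}$ and divided by its robust standard deviation, is then asymptotically standard normal. Bandwidths of order $n^{-1/5}$ give the static rate $n^{-2/5}$.

The variance can nevertheless be large. A move of size $\varepsilon$ produces weights of order $|X|/\varepsilon$, and these multiply across rounds. The correction of Section 5 adds further variance. The method is most promising when few later votes occur and much of the uncertainty about each is resolved before the announcement. I make no claim of efficiency.

## 7. Conclusion

When an asset efficiently prices a coming vote, and selection runs through what investors know, the moves of that price can adjust for confounders that the researcher never sees. With continuous, nonconstant prices, this identifies the direct effect of a first approval at every horizon. With discrete prices and one later vote, the worst-case ambiguity that remains is exactly a replication error. Lemma 1 makes no use of the first cutoff, so the same weights apply to any announced binary decision that meets Assumptions 2 and 3. Efficient estimation, and closing prices that depend on the vote margin, remain open.

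## Proofs

### Proposition 1

All expectations are conditional on $R_1$. Since $Y_1=V(0)+p\Delta$, we have $g_{D_1}(R_1)=\mathbb E[Y_1]-\mathbb E[p\Delta]$. On $\{D_2=0\}$, $Y_2-Y_1=-p\Delta$, which is $\mathcal I$-measurable. The left side of the claim is therefore

$$\mathbb E[p\Delta]-\frac{\mathbb E[(1-p)p\Delta]}{\mathbb E[1-p]}=\frac{\mathbb E[p^2\Delta]-\mathbb E[p]\,\mathbb E[p\Delta]}{\mathbb E[1-p]}.\qquad\blacksquare$$

### Lemma 1

The claim is immediate on $\{Q=0\}$. On $\{Q=1\}$, Assumption 2 gives $P_0=V(0)+p\Delta$. Hence

$$(1-D_2)X=p\,\big(P_{m+1}-V(1)\big),\tag{5}$$

because both sides equal $0$ when $D_2=1$ and $-p\Delta$ when $D_2=0$.

Let $\mathcal F_k=\sigma(\mathcal I,P_1,\dots,P_k)$. Condition first on $\mathcal F_k$, write $P_k=P_{k-1}+\xi_k$, and use $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$. This gives

$$\mathbb E\big[(P_{m+1}-V(1))\phi_k\xi_k\mid\mathcal I\big]=\mathbb E\big[(P_k-V(1))\phi_k\xi_k\mid\mathcal I\big]=\mathbb E[\phi_k\xi_k^2\mid\mathcal I].$$

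Also $\mathbb E[\psi_k\xi_k\mid\mathcal I]=0$. Summing over $k$ and using (5),

$$\mathbb E[(1-D_2)XZ\mid\mathcal I]=p\,\big(1-\mathbb E[B\mid\mathcal I]\big).$$

Adding $\mathbb E[1-D_2\mid\mathcal I]=1-p$ proves the lemma. $\blacksquare$

### Theorem 2 and Propositions 2 and 3

The two propositions are parts (a) and (b) with $\tau=1$.

*Part (a).* Let $Y^\circ=Y_t(D_1,0_\tau)-\frac12$, so that $|Y^\circ|\le\frac12$. If some later treatment occurs, the first such round has $W_s=0$. Hence $\widetilde Y_t=\frac12+M_tY^\circ$.

Let $p_s=\mathbb P(D_s=1\mid\mathcal I_s)$. The weight $W_s$ is measurable with respect to $\mathcal I_s$, the pre-announcement prices of round $s$, and $D_s$. Assumption 3 and Lemma 1 therefore give, on $E_s$,

$$\mathbb E[W_sY^\circ\mid\mathcal I_s]=\mathbb E[Y^\circ\mid\mathcal I_s]\,\big(1-p_s\mathbb E[B_s\mid\mathcal I_s]\big).$$

Off $E_s$, the same equality holds because $W_s=1$ and $B_s=0$. Since $M_{s-1}$ is bounded and $\mathcal I_s$-measurable,

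$$\big|\mathbb E[(M_s-M_{s-1})Y^\circ\mid R_1]\big|\le\tfrac12\,\mathbb E\big[|M_{s-1}B_s|\;\big|\;R_1\big].$$

Summing over $s$ and using $\mathbb E[M_1Y^\circ\mid R_1]=g_{D_1}(R_1)-\frac12$ yields (3). If all residuals vanish, $g_{D_1}(R_1)$ is a version of $\mathbb E[\widetilde Y_t\mid R_1]$, and continuity gives the RD formula.

*Part (b).* In a given round, let $T_\varepsilon$ be the first time at which $|P(u)-P(0)|=\varepsilon$, capped at one. Set $m=1$ and $P_1=P(T_\varepsilon)$. Optional sampling for bounded continuous martingales shows that this price satisfies Assumption 2. It satisfies Assumption 3 because it is a function of the path.

Take $\phi_1=\varepsilon^{-2}$ and $\psi_1=0$. The residual $1-\xi_1^2/\varepsilon^2$ lies in $[0,1]$ and vanishes whenever $\varepsilon\le\max_u|P(u)-P(0)|$. Since the path is not constant, the residual tends to zero almost surely as $\varepsilon\downarrow0$.

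Fix $\delta>0$ and choose $\varepsilon_2,\dots,\varepsilon_t$ in that order. Once the earlier choices are made, $M_{s-1}$ is bounded. By dominated convergence, some $\varepsilon_s$ gives $\mathbb E|M_{s-1}B_s|\le\delta$. These choices depend only on the observed law. By (3),

$$\mathbb E\left|\mathbb E[\widetilde Y_t\mid R_1]-g_{D_1}(R_1)\right|\le\tau\delta/2.$$

As $\delta$ is arbitrary, any two models with the same observed law have the same $g_{D_1}(R_1)$ almost surely. Since $R_1$ has a positive density near $c$, continuity implies that they share $g_1(c)$ and $g_0(c)$.

*Part (c).* Use (2) with $\lambda=\eta^{-2}$, so that $0\le b_k\le1$. Martingale differences are orthogonal, and $\lambda b_{k-1}\xi_k^2=b_{k-1}-b_k$. Hence, on $E_s$,

$$\mathbb E[Z_s^2\mid\mathcal I_s]=\lambda\,\mathbb E\Big[\sum_kb_{k-1}(b_{k-1}-b_k)\;\Big|\;\mathcal I_s\Big]\le\eta^{-2}.$$

By Minkowski's inequality, $\mathbb E[W_s^2\mid\mathcal I_s]\le(1+\bar x/\eta)^2$. Iterating over rounds,

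$$\mathbb E[M_{s-1}^2\mid R_1]\le(1+\bar x/\eta)^{2(s-2)}.\tag{6}$$

On $E_s$, each factor $1-\lambda\xi_k^2$ is nonnegative and has conditional mean at most $1-\sigma^2/\eta^2$ given the earlier data. Therefore

$$0\le B_s\le1,\qquad\mathbb E[B_s\mid R_1,M_{s-1}]\le(1-\sigma^2/\eta^2)^m.\tag{7}$$

By (6), (7), and Jensen's inequality, the right side of (3) is at most $\frac\tau2(1+\bar x/\eta)^{\tau-1}(1-\sigma^2/\eta^2)^m$. Two models with the same observed law thus have values of $g_d(c)$ that differ by at most twice this amount. Adding over $d\in\{0,1\}$ gives the claim. $\blacksquare$

### Theorem 1

**Upper bound.** Take two models that generate the same law in $\mathcal P$, with regression functions $g_d$ and $g_d'$. On each side of the cutoff, use any strategy that depends only on past moves. By Proposition 2,

$$|g_1(r)-g_1'(r)|\le\mathbb E\big[|B|\;\big|\;R_1=r\big]$$

for almost every $r>c$ near $c$. The residual is bounded, so convergence in total variation implies that the right side tends to $q_1\mathbb E_{F_1}|B|$. Continuity and an infimum over strategies give $|g_1(c)-g_1'(c)|\le q_1\beta(F_1)$. The same argument applies below the cutoff, and the two bounds add.

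**Lower bound.** Steps 1–5 construct two models for one side of the cutoff, with a martingale law $F$. Step 6 combines the sides.

*Step 1: a dual function.* The variables $\sum_k(\phi_k\xi_k^2+\psi_k\xi_k)$ form a linear subspace of $L^1(F)$, and $\beta(F)$ is its distance from the constant one. By the Hahn–Banach theorem, there is a Borel function $H$ of the moves with

$$|H|\le1,\qquad\mathbb E_F[H]=\beta(F),\qquad\mathbb E_F\big[H\,f(\xi_1,\dots,\xi_{k-1})\,\xi_k^l\big]=0\tag{8}$$

for all $k\le m$, $l\in\{1,2\}$, and bounded Borel $f$.

*Step 2: types and moves.* Write $S_k=\xi_1+\dots+\xi_k$. Choose $L>0$ with $|S_k|\le L$ almost surely for all $k$, and let $J>L$. There are six types $(i,j)\in\{1,2\}\times\{1,2,3\}$. Set

$$x_1=L,\qquad x_2=J,\qquad y_j=jJ,\qquad(w_1,w_2,w_3)=(1,-2,1).$$

Then

$$\sum_jw_j=\sum_jw_jy_j=0.\tag{9}$$

Define

$$a_{ij}(z)=(-1)^{i-1}w_j(x_i+y_j)(x_{3-i}-z),\qquad A_{ij}=|w_j|(x_i+y_j)(x_{3-i}+L).$$

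Direct summation gives $A=\sum_{i,j}A_{ij}=4(2J^2+9JL+L^2)$. For a sign $\kappa\in\{-1,1\}$, give the type and the moves the joint law

$$\frac{A_{ij}+\kappa\,H(\xi)\,a_{ij}(S_m)}{A}\,F(d\xi).\tag{10}$$

This is nonnegative because $|a_{ij}(z)|\le A_{ij}$ for $|z|\le L$. By (9), $\sum_ja_{ij}(z)=0$. Thus (10) is a probability law under which the moves have marginal law $F$.

*Step 3: prices and results.* Let $P_k=4J+S_k$ for $k\le m$, $V(1)=4J+x_i$, and $V(0)=4J-y_j$. Investors know the type. Given the type and the moves, let

$$\mathbb P(D_2=1\mid i,j,\xi)=\frac{y_j+S_m}{x_i+y_j},\qquad\mathbb P(D_2=0\mid i,j,\xi)=\frac{x_i-S_m}{x_i+y_j}.$$

Both numbers are nonnegative, they sum to one, and $\mathbb E[V(D_2)\mid i,j,\xi]=P_m$.

It remains to check that the moves are martingale differences within each type. Integrate $f(\xi_1,\dots,\xi_{k-1})\xi_k$ against (10) for fixed $(i,j)$. The term with $A_{ij}$ vanishes because $F$ is a martingale law. Since $a_{ij}$ is affine, $f\xi_ka_{ij}(S_m)$ is a linear combination of

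$$f\xi_k,\qquad fS_{k-1}\xi_k,\qquad f\xi_k^2,\qquad(f\xi_k)\,\xi_l\quad(l>k).$$

Each is orthogonal to $H$ by (8). Hence Assumption 2 holds.

*Step 4: the sign cannot be detected.* After an approval, the closing price reveals only $i$. The part of the density of $(\xi,D_2=1,i)$ that depends on $\kappa$ is

$$\frac{\kappa H}{A}\,(-1)^{i-1}(x_{3-i}-S_m)\sum_jw_j(y_j+S_m),$$

which is zero by (9). After a rejection, the closing price reveals only $j$. The corresponding part of the density of $(\xi,D_2=0,j)$ is

$$\frac{\kappa H}{A}\,w_j(x_1-S_m)(x_2-S_m)\sum_i(-1)^{i-1}=0.$$

Let the outcome be $\mathbb I[j\ne2]$ without a second approval and $0$ with one. Assumption 3 holds because investors know the type. The observed outcome is a function of the closing price, so the joint law of prices, result, and outcome does not depend on $\kappa$.

*Step 5: the sign changes the target.* By (8), $\mathbb E_F[HS_m]=0$, so $\mathbb E_F[Ha_{ij}(S_m)]=\beta(F)\,a_{ij}(0)$. Moreover,

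$$\sum_ia_{ij}(0)=w_jy_j(J-L),\qquad\sum_{j\ne2}\sum_ia_{ij}(0)=4J(J-L).$$

The probability of $\{j\ne2\}$ under $\kappa=1$ therefore exceeds that under $\kappa=-1$ by

$$\gamma\,\beta(F),\qquad\text{where}\quad\gamma=\frac{2J(J-L)}{2J^2+9JL+L^2}.$$

*Step 6: the full design.* Use the same $L$ and $J$ for $F_0$ and $F_1$. Let $R_1-c$ be standard normal and $Y_1=0$. For each $d\in\{0,1\}$, draw a Bernoulli variable $Q(d)$ with mean $q_d$. Draw also a type, moves, and a result from the construction for $F_d$ with sign $\kappa_d$. These four draws are independent of one another and of $R_1$.

Set $Y_2(d,0)=Q(d)\,\mathbb I[j_d\ne2]$ and $Y_2(d,1)=0$. A unit experiences the draws indexed by $D_1$, with $R_2=c+2D_2-1$ if a vote is held. Investors know $R_1$, both vote indicators, and both types.

The functions $g_d$ are constant, so Assumptions 1–3 hold and the observed law belongs to $\mathcal P$. By Step 4, that law does not depend on the signs. By Step 5, the choices $(\kappa_1,\kappa_0)=(1,-1)$ and $(-1,1)$ give ADTEs that differ by

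$$\gamma\,\big[q_0\beta(F_0)+q_1\beta(F_1)\big].$$

Letting $J\to\infty$ gives $\gamma\to1$, which proves the theorem. For the remark on overlap, take $J=2L$. Then $\gamma=4/27$ and $p=y_j/(x_i+y_j)\in[1/2,6/7]$. $\blacksquare$

### Proposition 4

The minimum is attained because the span of $\xi$ and $\xi^2$ is finite dimensional. Let $(\lambda,\mu)$ be a minimizer. Set $b_k=\prod_{l\le k}(1-\lambda\xi_l^2-\mu\xi_l)$, $\phi_k=\lambda b_{k-1}$, and $\psi_k=\mu b_{k-1}$. Then $B=b_m$, and independence gives $\beta(F)\le\rho^m$.

Conversely, (8) with one move gives a function $h$ with $|h|\le1$, $\mathbb E[h]=\rho$, and $\mathbb E[h\xi]=\mathbb E[h\xi^2]=0$. Let $H=\prod_kh(\xi_k)$. By independence, every strategy satisfies $\mathbb E|B|\ge\mathbb E[HB]=\mathbb E[H]=\rho^m$.

If $|\xi|\le\eta$, the choice $(\lambda,\mu)=(\eta^{-2},0)$ shows that $\rho\le1-\mathbb E[\xi^2]/\eta^2<1$. Next, $\rho=0$ exactly when some polynomial of degree at most two with constant term one vanishes on the support. This is impossible with three or more support points. It is possible with two, since both are then nonzero.

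Finally, let $\xi$ be uniform on $[-1,1]$, which loses no generality by scaling. Put $z=2^{-1/3}$ and $h=\mathrm{sign}(z^2-\xi^2)$. Then $\mathbb E[h\xi]=0$ and $\mathbb E[h\xi^2]=(2z^3-1)/3=0$. Hence $\rho\ge\mathbb E[h]=2z-1$, with equality at $(\lambda,\mu)=(z^{-2},0)$. $\blacksquare$

### Proposition 5

Work on $\{Q=1\}$ and condition on $\mathcal I$. If $\Delta=0$ or $p\in\{0,1\}$, the closing price is known and the path is constant. Assumption 4 excludes this. Thus $\pi(u)=(P(u)-V(0))/\Delta$ is a continuous martingale in $[0,1]$ that starts at $p\in(0,1)$ and ends at $D_2$.

On $\{D_2=0\}$, $U=p/\max_u\pi(u)$. Fix $z\in(p,1)$. A path that never reaches $p/z$ ends at zero, so optional sampling shows that this level is reached with probability $z$. Every path with $D_2=1$ reaches it. Therefore

$$\mathbb P(D_2=0,\ U\le z\mid\mathcal I)=z-p.$$

On $\{D_2=0\}$, the variable $U$ thus has unit density on $(p,1)$. The same argument for $1-\pi$ shows that on $\{D_2=1\}$ it has unit density on $(0,p)$. This proves the first two claims.

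For bounded $f$ and almost every $z$, it follows that

$$\mathbb E\big[(1-D_2)f(P(0),P(1))\mid U=z,Q=1\big]=\mathbb E\big[f(P(0),V(0))\,\mathbb I[p<z]\mid Q=1\big].$$

The left side is observed, so the law of $(p,P(0),V(0))$ is identified. Finally, $V(1)=V(0)+(P(0)-V(0))/p$. $\blacksquare$

### Proposition 6

Let $\mathcal G=\sigma(O,\xi_2,\dots,\xi_t)$ and $\nu_s=\zeta_s-\xi_s=\sum_{l=0}^{K-1}\omega^lN_s^l$. Expand $f(\xi+\nu)$ in monomials of $\nu$. The coefficients are bounded and $\mathcal G$-measurable, and the constant term is $f(\xi)$.

Any other monomial has some degree $j\in\{1,\dots,K-1\}$ in some round $s$. A cyclic relabeling of that round multiplies $\nu_s$ by $\omega$, and so multiplies the monomial by $\omega^j\ne1$. By Assumption 6, its conditional mean given $\mathcal G$ is unchanged. That mean is therefore zero, which proves (4).

For (a), $W_s$ and $B_s$ are polynomials of degree at most $2m$ in $\xi_s$ under (2). Thus $\widetilde Y_t$ and $M_{s-1}^2B_s^2$ have degree at most $4m<K$ in each round, and (4) identifies their conditional means. The radius is valid by (3) and Jensen's inequality. Its upper bound follows from (6), (7), and $B_s^2\le B_s$.

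For (b), equation (4) identifies $\mathbb E[a(O)f(\xi_2,\dots,\xi_t)]$ for every bounded $a$ and every polynomial $f$. The moves are bounded, so the Stone–Weierstrass theorem extends this to every continuous $f$. These expectations determine the joint law. $\blacksquare$
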